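# Banded approximation of the exponential of tridiagonal Toeplitz diffusion matrices: optimal error exponents under the maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of lines turns a convection–diffusion equation with constant coefficients into a linear system with a tridiagonal Toeplitz matrix. For the heat equation, Tatari and Hamadi approximated the exponential of this matrix by a banded Toeplitz-minus-Hankel matrix of Bessel values, and proved that the resulting scheme satisfies the maximum principle. We determine how accurate a banded scheme with this property can be, uniformly in the matrix size and over all steps from the $k$-th on. For $\mathrm{tridiag}(a,-a-c,c)$ with $a,c>0$, we find the logarithm of the optimal error up to absolute constant factors, provided the bandwidth $d$ exceeds $|c-a|$ by a large constant times $1+\sqrt{a+c}$. For the heat equation with mesh ratio $\mu$, we find its exact asymptotics as $d^2/(\mu+d)$ and $k+d/\mu$ tend to infinity. If also $d=o(\mu)$, the optimal error is $k^{-(1+o(1))d^2/(8\mu)}$. The lower bounds hold for all real banded contractions. The upper bounds are attained by nonnegative matrices built from corrected Bessel values.

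## 1 Introduction

One time step of a semi-discrete convection–diffusion problem with Dirichlet conditions consists of applying $\exp(\mathbf A_n)$, where
$$\mathbf A_n=\mathrm{tridiag}(a,-a-c,c)\in\mathbb R^{n\times n},\qquad a,c>0 .$$
For the heat equation, $a=c=\mu$ is the mesh ratio, and we write $\mathbf T_n$ for $\mathbf A_n$. An explicit scheme replaces the exponential by a banded matrix $\mathbf B$. It satisfies the maximum principle if $\|\mathbf B\|_\infty\le1$.

Strang and MacNamara [11] showed that functions of $\mathbf T_n$ are Toeplitz plus Hankel, with Bessel functions appearing for the exponential. Tatari and Hamadi [13] bounded the error of the resulting approximation $\Psi(\mathbf T_n)$ and truncated it to a $d$-banded matrix $\Psi^{[d]}(\mathbf T_n)$. Their main stability theorem [13, Theorem 5.1] gives the maximum principle for this matrix for every $\mu$ and $d$.

Stability does not settle the question of accuracy. The one-step error bound of [13] contains the term $4e^\mu\mu^{d+1}/(d+1)!$, which exceeds $1$ when $d+1\le\mu$. Its non-symmetric version has a factor that grows exponentially with $n$. Moreover, truncation discards a fixed mass $\tau>0$ at every step, so $\|\Psi^{[d]}(\mathbf T_n)^j\|_\infty\le(1-\tau)^j$, whereas $\|\exp(j\mathbf T_n)\|_\infty\to1$ as $n\to\infty$. No error bound below $1$ can therefore hold for that scheme uniformly in $n$ and in $j\ge k$.

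We study the best possible uniform bound,
$$E_k(d)=\sup_{n\ge1}\ \inf_{\mathbf B}\ \sup_{j\ge k}\ \|\mathbf B^j-\exp(j\mathbf A_n)\|_\infty ,$$
where $\mathbf B$ runs over all real $d$-banded matrices with $\|\mathbf B\|_\infty\le1$. Put
$$\sigma=a+c,\qquad v=|c-a|,\qquad D=d-v,\qquad \nu=\frac{D^2}{\sigma+D}.$$
Theorem 5.2 shows that, if $D>0$ and $\nu$ exceeds an absolute constant, then
$$\log\frac1{E_k(d)}\asymp\nu\log\Big(1+k+\frac D\sigma\Big)\qquad\text{for all }k\ge1 .$$
For the heat equation, Theorem 6.3 gives the exact constant. If $d^2/(\mu+d)\to\infty$ and $k+d/\mu\to\infty$, then
$$E_k(d)=(k+d/\mu)^{-(1+o(1))\,d\,\Phi(d/(2\mu))},$$
with the explicit function $\Phi$ in (6.1). Both upper bounds are attained by nonnegative matrices with the same structure, and the same cost per step, as those of [13].

Several earlier results are close to ours. Decay bounds for the entries of the exponential [6, 4] and the sharp degree bounds of Aggarwal and Alman [1] concern a single step and impose no maximum principle. The threshold factors of Kraaijevanger [7] guarantee positivity for a whole class of matrices, but for $\mathbf T_n$ they require $2\mu\le d$. Tan, Aslam and Bertozzi [12] proved monotonicity of the Runge–Kutta–Legendre and Runge–Kutta–Gegenbauer methods for the heat equation on the line and with periodic conditions. These methods allow $\mu\asymp d^2$ and have order at most two.

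The closest precedent for our rates concerns the normal law. Wu and Verdú [14] used Gauss quadrature to approximate it after Gaussian smoothing. Polyanskiy and Wu [9] showed that, among laws on a bounded interval, Gauss quadrature approximates its Laplace transform on a disk better than truncation does, and optimally up to a constant in the exponent. The idea of matching moments instead of truncating comes from these works. In our problem the nodes must be integers, positivity must survive at the boundary, and the errors of all powers must be controlled.

We also borrow two techniques. Duality for positive quadrature with integer nodes, and test polynomials with pairs of adjacent zeros, appear in Ait-Haddou's work on threshold factors [2]. The sharp constant comes from a restricted range inequality in the spirit of Mhaskar and Saff [8], with a constrained equilibrium measure of the kind studied by Rakhmanov [10] and by Dragnev and Saff [5]. We prove the statements of this kind that we need.

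Section 2 reduces the matrix problem to convolution on $\mathbb Z$. Section 3 constructs the corrected approximation and analyzes its error. Section 4 gives a lower bound for banded contractions. Sections 5 and 6 prove the two main theorems, and Section 7 concludes.

**Notations.** A matrix is $d$-banded if its entries vanish for $|i-j|>d$. Norms and convolutions of sequences are taken on $\mathbb Z$, and $q^+=\max(q,0)$. The letter $C$ denotes positive absolute constants that may change from line to line. Reversing the order of the indices exchanges $a$ and $c$, so we assume $a\le c$. We put $\rho=\sqrt{c/a}\ge1$, $z=\sqrt{ac}$ and $N=n+1$.

## 2 Exponential of tridiagonal Toeplitz matrices and convolution

Let $I_s$ be the modified Bessel function of the first kind, and set
$$g_t(s)=e^{-t\sigma}\rho^sI_s(2tz),\qquad g=g_1 .$$
This is the law of the difference of independent Poisson variables with means $tc$ and $ta$. In particular $g_t*g_u=g_{t+u}$. We write $X$ for a variable with law $g$. It has mean $v$ and variance $\sigma$.

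Call $f\in\ell^1(\mathbb Z)$ *balanced* if $\tilde f(s)=\rho^{-s}f(s)$ is even. For such $f$, define the $n\times n$ matrix
$$\Pi_n(f)_{ij}=\rho^{j-i}\sum_{m\in\mathbb Z}\big[\tilde f(j+2mN-i)-\tilde f(-j+2mN-i)\big].\tag{2.1}$$
The next lemma is the classical method of images, with a norm bound that depends on neither $n$ nor $\rho$.

**Lemma 2.1.** *The linear map $\Pi_n$ takes convolutions to matrix products. Moreover, $\|\Pi_n(f)\|_\infty\le2\|f\|_1$ and $\Pi_n(g_t)=\exp(t\mathbf A_n)$.*

*Proof.* Up to conjugation by $\mathrm{diag}(\rho^i)$, the matrix $\Pi_n(f)$ represents convolution with $\tilde f$ on odd $2N$-periodic sequences. This proves the first claim.

In row $i$ of (2.1), the arguments $s=\pm j+2mN-i$ are all distinct, and each satisfies $|s|\ge|j-i|$. The absolute row sum is thus at most
$$\sum_s\rho^{|s|}|\tilde f(s)|=\sum_s|f(|s|)|\le2\|f\|_1.$$
Finally, $g_t$ is the convolution exponential of $t$ times the stencil $(a,-\sigma,c)$, whose image is $\mathbf A_n$. ∎

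As a by-product we can identify the error of the untruncated approximation of [13], whose entries are $e^b\big(I_{i-j}(2a)-I_{\min(i+j,\,2N-i-j)}(2a)\big)$.

**Corollary 2.2.** *Let $\mathbf T=\mathrm{tridiag}(a,b,a)\in\mathbb C^{n\times n}$ with arbitrary complex $a,b$. Then*
$$\Big|\,\|\exp(\mathbf T)-\Psi(\mathbf T)\|_\infty-e^{\operatorname{Re}b}|I_{n+1}(2a)|\,\Big|\le2e^{\operatorname{Re}b}\sum_{s\ge n+2}|I_s(2a)| .$$

*Proof.* The same argument expresses $\exp(\mathbf T)$ by (2.1), with $\rho=1$ and $f(s)=e^bI_s(2a)$. In each row, $\Psi(\mathbf T)$ retains exactly the terms with $|s|<N$ and one of the two terms with $|s|=N$. ∎

For fixed $a\ne0$ and $b$, the error is therefore asymptotic to $e^{\operatorname{Re}b}|a|^{n+1}/(n+1)!$. This is smaller than the bound of [13, Corollary 2.3] by a factor asymptotic to $\sqrt{8\pi n}$. From now on $a,c>0$ again.

### 2.1 Estimates for the Bessel weights

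Let $\nabla$ be the sequence with generating function $\zeta-1$, and let $\Lambda(y)=y\log(1+y/\sigma)$. The following are standard Poisson estimates.

**Lemma 2.3.**

1. *For $|\lambda|\le1$, we have $\mathbb Ee^{\lambda(X-v)}\le e^{\sigma\lambda^2}$.*
2. *For $t>0$, we have $\|\nabla*g_t\|_1\le(tc)^{-1/2}\le(2/(t\sigma))^{1/2}$.*
3. *For every integer $s$ with $y=s-v\ge0$,*
$$\frac{e^{-8\Lambda(y)}}{C\sqrt{1+\sigma+y}}\le g(s)\le\frac{Ce^{-\Lambda(y)/2}}{\sqrt{1+\sigma}} .$$

*Proof.* For all real $\lambda$ we have $\log\mathbb Ee^{\lambda(X-v)}\le\sigma(e^{|\lambda|}-1-|\lambda|)$, which gives (1). If $Z$ is Poisson with mean $m$, the first difference of its law has norm $\mathbb E|1-Z/m|\le m^{-1/2}$. This gives (2).

For the upper bound in (3), take $\lambda=\log(1+y/\sigma)$. Since $\log(1+x)\ge2x/(2+x)$,
$$e^{-\lambda y}\,\mathbb Ee^{\lambda(X-v)}\le e^{y-(\sigma+y)\lambda}\le e^{-\Lambda(y)/2}.$$
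The law proportional to $e^{\lambda s}g(s)$ is that of a difference of Poisson variables with means $ce^\lambda$ and $ae^{-\lambda}$. By (2), its values are at most $\min(1,c^{-1/2})$. The upper bound follows.

For the lower bound, write $X=Z_c-Z_a$ and condition on $Z_a=l$ with $|l-a|\le2\sqrt\sigma$. These values have total probability at least $3/4$. With $r=s+l$, Stirling's formula gives
$$\mathbb P(Z_c=r)\ge \frac{e^{-H}}{e\sqrt{r+1}},\qquad H=r\log(r/c)-r+c ,$$
and $r+1\le C(1+\sigma+y)$. If $y\le2\sqrt\sigma$, then $H\le(r-c)^2/c\le32$. Otherwise $0\le r-c\le2y$, and $H\le(r-c)\log(r/c)\le8\Lambda(y)$. ∎

## 3 A corrected banded approximation

A nonnegative stencil need not give a nonnegative matrix, because the Hankel part is subtracted. We therefore decompose $g$ into blocks for which this difficulty does not arise.

For $r\ge1$, let $\chi_r(s)=\rho^s$ for $s\in\{1-r,3-r,\dots,r-1\}$, and let $\chi_r(s)=0$ otherwise. The recurrence $I_{r-1}(2z)-I_{r+1}(2z)=(r/z)I_r(2z)$ gives
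$$g=\sum_{r\ge1}\gamma_r\chi_r,\qquad \gamma_r=z^{-1}\rho^{-r}\,r\,g(r)>0 .$$

Let $\mathcal G_p$ be the space of functions $G(r)=Q(r)-\rho^{-2r}Q(-r)$, where $Q$ is a real polynomial of degree at most $2p$. The construction rests on the inequality
$$\sum_{r>d}r\,g(r)|G(r)|\le\delta\sum_{r=1}^dr\,g(r)|G(r)|\qquad\text{for all }G\in\mathcal G_p,\tag{3.1}$$
which is proved for suitable $p$ and $\delta$ in Sections 5 and 6.

**Lemma 3.1.** *Suppose that (3.1) holds with $p\ge1$ and $0<\delta\le1$. Then there is a balanced probability vector $w$ supported in $[-d,d]$ such that:*

1. *$|w-g|\le g$ and $\|w-g\|_1\le2\delta$;*
2. *$w$ and $g$ have the same moments of order less than $2p$;*
3. *for $n>d$, the matrix $\Pi_n(w)$ is nonnegative and $d$-banded, and $\|\Pi_n(w)\|_\infty\le1$.*

*Proof.* By (3.1) and the Hahn–Banach theorem, there are real numbers $h_r$ with $|h_r|\le\delta$ such that
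$$\sum_{r=1}^dh_r\,r\,g(r)G(r)=\sum_{r>d}r\,g(r)G(r)\qquad(G\in\mathcal G_p).\tag{3.2}$$
Set $w=\sum_{r\le d}(1+h_r)\gamma_r\chi_r\ge0$. Then
$$w-g=\sum_{r\le d}h_r\gamma_r\chi_r-\sum_{r>d}\gamma_r\chi_r,\tag{3.3}$$
so $|w-g|\le g$.

If $\deg q<2p$, there is a polynomial $Q$ of degree at most $2p$ with $\rho Q(s+1)-\rho^{-1}Q(s-1)=q(s)$. Telescoping gives $\sum_s\chi_r(s)q(s)=\rho^rG(r)$, so (3.2) implies (2). In particular $w$ has total mass $1$.

The first sum in (3.3) has norm at most $\delta$. The second is nonnegative and has the same total mass as the first. This completes (1).

For $n>d$, formula (2.1) reduces to
$$\Pi_n(w)_{ij}=\rho^{j-i}\big[\tilde w(|j-i|)-\tilde w(\min(i+j,\,2N-i-j))\big].\tag{3.4}$$
The second argument exceeds the first by an even number, and $\tilde w(s)\ge\tilde w(s+2)\ge0$ for $s\ge0$. Hence $0\le\Pi_n(w)_{ij}\le w(j-i)$, which proves (3). ∎

We define the *corrected Bessel matrix* by $\mathbf B_n=\Pi_n(w)$ for $n>d$. For $n\le d$ we take $\mathbf B_n=\exp(\mathbf A_n)$, which is already a nonnegative $d$-banded contraction.

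Formula (3.4) is the Hadamard product of $(\rho^{j-i})$ with a Toeplitz-minus-Hankel matrix, as in [13]. Suitable corrections are obtained by minimizing $\max_r|h_r|$ subject to (3.2). This is a linear program that does not involve $n$.

### 3.1 Error analysis

**Lemma 3.2.** *There is an absolute constant $K\ge2$ with the following property. If (3.1) holds with $p\ge2$ and $0<K\delta\le1$, then for all $n,j\ge1$,*
$$\|\mathbf B_n^j-\exp(j\mathbf A_n)\|_\infty\le2K\delta^{1-1/p}\tag{3.5}$$
*and*
$$\|\mathbf B_n^j-\exp(j\mathbf A_n)\|_\infty\le2(K/j)^{p-1}+2(K\delta)^{j/K}.\tag{3.6}$$

*Proof.* By Lemma 2.1, the error is at most $2\|w^{*j}-g_j\|_1$. Put $f=w-g$. We first show that, for an absolute constant $C_0\ge1$,
$$\|f*g_{u-1}\|_1\le\min\{2\delta,(C_0/u)^p\}\qquad\text{for real }u\ge1.\tag{3.7}$$

For every integer $m$, Newton's formula gives
$$\zeta^m=\sum_{l<2p}\binom ml(\zeta-1)^l+(\zeta-1)^{2p}R_m(\zeta).$$
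Here $R_m$ is the divided difference of $x^m$ at $1,\dots,1,\zeta$. Its order $2p$ is even, so for either sign of $m$ it is a Laurent polynomial with nonnegative coefficients. Their sum is $\binom m{2p}$.

Fix an integer $s_0$, take $m=s-s_0+p$, and sum against $f(s)$. The terms with $l<2p$ vanish by Lemma 3.1(2). Since $|f|\le g$, we obtain $f=\nabla^{*2p}*R$ for a sequence $R$ with
$$\|R\|_1\le\mathbb E\binom{X-s_0+p}{2p}\le\mathbb E\Big[\frac{(2|X-s_0|)^{2p}}{(2p)!};\ |X-s_0|\ge p\Big].$$

If $p\le\sigma$, take $s_0=\lfloor v\rfloor$ and $\lambda=\sqrt{p/\sigma}$. The inequality $x^{2p}/(2p)!\le e^{|x|}$ and Lemma 2.3(1) give
$$\|R\|_1\le(2/\lambda)^{2p}\,\mathbb Ee^{\lambda|X-s_0|}\le2e^{p+1}(4\sigma/p)^p.$$
If $p>\sigma$, take $s_0=0$. We have $|X|\le Z$ for a Poisson variable $Z$ of mean $\sigma$, so
$$\|R\|_1\le\mathbb E\big[e^{2Z}(p/\sigma)^{Z-p}\big]\le e^{e^2p}(\sigma/p)^p .$$

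By Lemma 2.3(2),
$$\|\nabla^{*2p}*g_t\|_1\le\|\nabla*g_{t/(2p)}\|_1^{2p}\le\big(4p/(t\sigma)\big)^p.$$
Hence $\|f*g_t\|_1\le(C/t)^p$ in both cases. Together with $\|f\|_1\le\min(1,2\delta)$, this proves (3.7).

Now $w^{*j}-g_j=\sum_{u=1}^jw^{*(j-u)}*f*g_{u-1}$. We sum (3.7), splitting at $u_0=\lceil C_0\delta^{-1/p}\rceil$. The result is at most $3\delta u_0\le6C_0\delta^{1-1/p}$. This gives (3.5) whenever $K\ge6C_0$.

For (3.6), put $K_0=e^3C_0^2$ and $K=4eK_0$, and expand
$$w^{*j}-g_j=\sum_{l=1}^j\binom jl\,(f*g_{j/l-1})^{*l}.$$
With $u=j/l$, the $l$-th term has norm at most $(eu\|f*g_{u-1}\|_1)^l$. If $u\ge K_0$, this is at most
$$\big(e^{-p}(K_0/u)^{p-1}\big)^l\le e^{-pl}\,l^{p-1}(K_0/j)^{p-1}\le e^{-l}(K/j)^{p-1}.$$
If $u<K_0$, it is at most $(2eK_0\delta)^l\le2^{-l}(K\delta)^{j/K}$. Summing over $l$ proves (3.6). ∎

## 4 A lower bound for banded contractions

A polynomial that is nonnegative on the band and has negative mean under $g$ prevents exact matching of moments. The next lemma makes this obstruction quantitative. It assumes neither positivity nor Toeplitz structure of the competing matrices.

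**Lemma 4.1.** *Let $q(x)=\pm\prod_{i=1}^M(x-x_i)$ have real zeros and be nonnegative at the integers of $[-d,d]$. Let $\mathcal S$ be a set of integers on which $q\le0$ and $|s-x_i|\le H$ for all $i$. If $H^2\le Mk\sigma$, then*
$$3\,(e^4Mk\sigma)^{M/2}E_k(d)\ \ge\ e^{-H^2/(k\sigma)}\sum_{s\in\mathcal S}g(s)|q(s)|-\sum_{s\in\mathbb Z}g(s)q^+(s).\tag{4.1}$$

*Proof.* Let $\varepsilon>E_k(d)$. For every $n$ there is a $d$-banded contraction $\mathbf B$ whose errors at steps $k$ and $k+1$ are at most $\varepsilon$. It satisfies
$$\|\mathbf B\exp(k\mathbf A_n)-\exp((k+1)\mathbf A_n)\|_\infty\le2\varepsilon .$$
Along a subsequence $n\to\infty$, its middle row, indexed from the diagonal, converges to a sequence $b$ supported in $[-d,d]$ with $\|b\|_1\le1$. By (2.1) and Fatou's lemma, $\|(b-g)*g_k\|_1\le2\varepsilon$.

Write $\hat b(\theta)=\sum_sb(s)e^{\mathrm is\theta}$. Since $|\hat g_k(\theta)|=e^{-k\sigma(1-\cos\theta)}$, we get
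$$|\hat b(\theta)-\hat g(\theta)|\le2\varepsilon e^{k\sigma\theta^2/2}\qquad(\theta\in\mathbb R).\tag{4.2}$$
In particular $\sum_sb(s)\ge1-2\varepsilon$, so the negative part of $b$ has mass at most $\varepsilon$.

Put
$$\omega=(Mk\sigma)^{-1/2},\qquad \phi(x)=\frac{\sin\omega x}{\omega}\cdot\frac{\sin\omega x}{\omega x},\qquad F(x)=\pm\prod_{i=1}^M\phi(x-x_i),$$
with the same sign as in $q$. Then $F$ is $q$ times a function with values in $[0,1]$. It is also the Fourier transform of a measure of total variation at most $\omega^{-M}$, supported in $[-2M\omega,2M\omega]$.

Hence $\sum bF\ge-\varepsilon\omega^{-M}$, and (4.2) gives $|\sum(b-g)F|\le2\varepsilon e^{2M}\omega^{-M}$. Therefore
$$-\sum_s g(s)F(s)\le3\varepsilon e^{2M}\omega^{-M}.$$

We have $F\le q^+$ everywhere. Since $(\sin x/x)^2\ge e^{-x^2}$ for $|x|\le1$, we also have $-F\ge e^{-M\omega^2H^2}|q|$ on $\mathcal S$. Letting $\varepsilon$ decrease to $E_k(d)$ proves (4.1). ∎

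We will use repeatedly that $E_k(d)$ is nonincreasing in $k$ and in $d$.

**Corollary 4.2.** *For all $d,k\ge1$, with $k'=k+\lceil(2d+2)/\sigma\rceil$,*
$$E_k(d)\ge\tfrac13e^{-\sigma}(4e^6k')^{-(d+1)}.$$

*Proof.* Apply Lemma 4.1 at step $k'$, with $q(x)=-\prod_{i=-d-1}^d(x-i)$, $\mathcal S=\{d+1\}$ and $H=M=2d+2$. Here $q^+=0$ on $\mathbb Z$, and
$$g(d+1)\,|q(d+1)|\ge e^{-\sigma}c^{d+1}\frac{(2d+2)!}{(d+1)!}\ge e^{-\sigma}(M\sigma/4)^{M/2}.\qquad∎$$

## 5 The optimal error for symmetric and non-symmetric matrices

We first verify (3.1) for general $a,c>0$. The proof extrapolates an exponential polynomial from equally spaced values, as in Turán's power sum method.

**Lemma 5.1.** *If $D>0$ and $\nu$ exceeds an absolute constant, then (3.1) holds with $p=\lfloor\nu/20000\rfloor$ and $\delta=e^{-\Lambda(D)/5}$.*

*Proof.* Write $\Lambda=\Lambda(D)$ and note that $\nu\le\min(D,\Lambda)$. Put $M=4p+2$ and $\ell=\lfloor D/(128M)\rfloor$. For large $\nu$ we have $M\le\nu/4104$ and $\ell\ge D/(256M)$.

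Let $\mathcal J$ be the block of $M\ell$ consecutive integers starting at $\lfloor v\rfloor+M\ell+1$. Every $r'\in\mathcal J$ satisfies $\ell\le r'-v\le D/64$.

Let $r>d$ and $y=r-v$. Write $r=r_0+m\ell$, where $r_0$ is the least element of $\mathcal J$ congruent to $r$ modulo $\ell$. Then $m\le y/\ell$. With $\zeta$ acting as the shift, the sequence $i\mapsto G(r_0+i\ell)$ is annihilated by
$$(\zeta-1)^{2p+1}(\zeta-\rho^{-2\ell})^{2p+1}.$$

Reduce $\zeta^m$ modulo this polynomial by Newton interpolation at its $M$ zeros, all of which lie in $[0,1]$. The $l$-th divided difference has modulus at most $\binom ml$. The $l$-th Newton polynomial has coefficients of absolute sum at most $2^l$. Hence
$$|G(r)|\le2^{m+M}|G(r')|,$$
where $r'$ maximizes $|G|$ among the $M$ elements of $\mathcal J$ congruent to $r$.

Since $r/r'\le y/\ell$ and $y>D$,
$$\frac r{r'}\,2^{m+M}\le e^{2y/\ell+M}\le e^{513My/D}\le e^{\Lambda y/(8D)}.$$
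Lemma 2.3(3) and the monotonicity of $\Lambda(y)/y$ give
$$\frac{g(r)}{g(r')}\le C\sqrt{1+D/\sigma}\;e^{\Lambda/8-\Lambda y/(2D)}.$$

We multiply these bounds and sum over $r>d$ in one residue class. The series is geometric with ratio at most $e^{-6}$, because $\Lambda\ell/D\ge16$. Adding the residue classes proves (3.1) with the constant
$$C\sqrt{1+D/\sigma}\,e^{-\Lambda/4}=Ce^{\Lambda/(2D)-\Lambda/4}.$$
This is at most $e^{-\Lambda/5}$ for large $\nu$. ∎

**Theorem 5.2.** *There is an absolute constant $C_1$ with the following property. Let $a,c>0$, and suppose that $D=d-|c-a|>0$ and $\nu=D^2/(\sigma+D)\ge C_1$. Then there are corrected Bessel matrices $\mathbf B_n$, which are nonnegative, $d$-banded and satisfy $\|\mathbf B_n\|_\infty\le1$, such that*
$$\|\mathbf B_n^j-\exp(j\mathbf A_n)\|_\infty\le(1+j+D/\sigma)^{-\nu/C_1}\qquad\text{for all }n,j\ge1.\tag{5.1}$$
*Conversely,*
$$E_k(d)\ge(1+k+D/\sigma)^{-C_1\nu}\qquad\text{for all }k\ge1.\tag{5.2}$$

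*Proof.* Throughout, $\nu$ is larger than a suitable absolute constant.

*Upper bound.* Take $p$ and $\delta$ from Lemma 5.1, and put $x=D/\sigma$. Then
$$\Lambda(D)/\nu\ge\max\{1,\log(1+x)\}\ge\tfrac12\log(2+x).$$
By (3.5), the error is at most $(2+x)^{-\nu/C}$ for every $j$. This proves (5.1) for $j<K^2$.

For $j\ge K^2$, inequality (3.6) also bounds the error by
$$2j^{-(p-1)/2}+2e^{-\nu j/(10K)}\le j^{-\nu/C}.$$
Since $1+j+x\le j(2+x)$, the geometric mean of the two bounds gives (5.1).

*Lower bound.* If $D\ge\sigma/406$, then $\sigma+d+1\le C\nu$ and $(d+1)/\sigma\le CD/\sigma$. In this case (5.2) follows from Corollary 4.2.

Suppose that $D<\sigma/406$, and put
$$\xi=\frac{D^2}\sigma\in[\nu,2\nu],\qquad \lambda=\frac{203D}\sigma\le\frac12,\qquad m=\lceil\sigma\lambda^2\rceil,\qquad x_0=\frac{2m}\lambda\in[406D,407D].$$
Writing $y=s-v$, take
$$q(s)=(D-y)(y+x_0)^{2m},\qquad M=2m+1,\qquad \mathcal S=\{s\in\mathbb Z:4D\le y\le5D\}.$$
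This polynomial is nonnegative for $s\le d$.

For all real $y$ we have $(1+y/x_0)^{2m}\le e^{\lambda y}+e^{-\lambda y-4m}$. The Cauchy–Schwarz inequality and Lemma 2.3(1) give
$$\sum gq^+\le x_0^{2m}\sqrt{D^2+\sigma}\,\big(e^{\lambda D}+e^{2\sigma\lambda^2-4m}\big)\le2Dx_0^{2m}e^{203\xi}.$$

By Lemma 2.3(3), the set $\mathcal S$ has probability at least $e^{-201\xi}$. On $\mathcal S$ we have $(1+y/x_0)^{2m}\ge e^{\lambda y/2}\ge e^{406\xi}$. Hence
$$\sum_{\mathcal S}g|q|\ge3Dx_0^{2m}e^{205\xi}.$$

Apply Lemma 4.1 with $H=412D$ at step $k'=412^2k$, so that $H^2/(k'\sigma)\le\xi\le M$. The right side of (4.1) is at least $Dx_0^{2m}$. Since $D^2\ge\sigma$ and $x_0^2\ge4m\sigma\ge M\sigma$, we obtain
$$E_k(d)\ge E_{k'}(d)\ge\frac{(e^4k')^{-M/2}}{3\sqrt M}.$$
As $M\le C\nu$, this proves (5.2). ∎

Multiplying $\mathbf B_n$ by $e^{b+\sigma}$ gives an approximation of the exponential of $\mathrm{tridiag}(a,b,c)$ for any $b\in\mathbb C$. The bound (5.1) is then multiplied by $e^{j(\operatorname{Re}b+\sigma)}$.

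## 6 The sharp exponent for the heat equation

In this section $a=c=\mu$, so $\rho=1$ and $\sigma=2\mu$. For $\kappa>0$, define
$$\Phi(\kappa)=\min_{0\le\alpha\le1}\left\{\int_0^\alpha\sqrt{\frac{\alpha^2-t^2}{1-t^2}}\,dt+\frac1\pi\int_\alpha^1\operatorname{arsinh}(\kappa t)\sqrt{\frac{t^2-\alpha^2}{1-t^2}}\,dt\right\}.\tag{6.1}$$

### 6.1 An equilibrium problem

We need the limiting density of a good set of interpolation nodes. The nodes are distinct integers, so this density must not exceed $1$.

**Lemma 6.1.** *The minimum in (6.1) is attained at a unique $\alpha<1$, and $\alpha=0$ if $\kappa\le\pi$. There is an even density $\psi$ on $[-1,1]$ with the following properties.*

1. *We have $0<\psi\le1$ almost everywhere, $\psi=1$ on $(-\alpha,\alpha)$, and $\int\psi=2\Phi(\kappa)$.*
2. *Let*
$$U(t)=\int\log|t-y|\,\psi(y)\,dy,\qquad V(t)=\int_0^t\operatorname{arsinh}(\kappa y)\,dy.$$
*The continuous even function $W=U-V$ is nonincreasing on $[0,\infty)$, constant on $[\alpha,1]$, and strictly decreasing on $[1,\infty)$.*

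*Proof.* We work in the variable $u=t^2$ and put $\beta=\alpha^2$. Cauchy's formula gives
$$f(u):=\frac{\operatorname{arsinh}(\kappa\sqrt u)}{\sqrt u}=\int\frac{d\lambda_+(s)}{u-s},\qquad d\lambda_+=\frac{\operatorname{arcosh}(\kappa\sqrt{|s|})}{\pi\sqrt{|s|}}\,ds\ \text{ on }(-\infty,-\kappa^{-2}).$$
Let $d\lambda_-=s^{-1/2}ds$ on $(0,\beta)$, and let $R(s)=|(s-\beta)(s-1)|^{1/2}$. Let $S(u)=\sqrt{(u-1)/(u-\beta)}$, analytic off $[\beta,1]$, with $S(\infty)=1$. Again by Cauchy's formula,
$$S(u)^{\pm1}=1\mp\frac1\pi\int_\beta^1\frac{|S(x)|^{\pm1}}{u-x}\,dx.\tag{6.2}$$

*The minimizer.* By (6.2), twice the expression in braces in (6.1) equals
$$m(\beta)=\int\frac{d\lambda_-}S+\int\Big(1-\frac1S\Big)d\lambda_+ .$$
For $0<\beta<1$,
$$2m'(\beta)=\int\frac{d\lambda_-}R-\int\frac{d\lambda_+}R .$$
As $\beta$ goes from $0$ to $1$, the first integral increases from $\pi$ to $\infty$. The second decreases and is at most $\int d\lambda_+/|s|=f(0)=\kappa$. So the minimizer is unique, is less than $1$, and is $0$ when $\kappa\le\pi$. We fix this value of $\beta$. It satisfies
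$$\beta=0\ \text{ and }\int\frac{d\lambda_+}R\le\pi,\qquad\text{or}\qquad\beta>0\ \text{ and }\int\frac{d\lambda_+}R=\int\frac{d\lambda_-}R.\tag{6.3}$$

*The density.* Define
$$J(u)=\int\frac{d(\lambda_+-\lambda_-)(s)}{S(s)(u-s)},\qquad \varphi(u)=\begin{cases}u^{-1/2},&0<u<\beta,\\ \pi^{-1}|S(u)|J(u),&\beta<u<1,\end{cases}$$
and put $\psi(t)=|t|\varphi(t^2)$. Fubini's theorem, partial fractions and (6.2) give
$$\int_0^1\varphi=m(\beta),\qquad \int_0^1\frac{\varphi(x)}{u-x}\,dx=f(u)-S(u)J(u)\quad(\operatorname{Im}u>0).\tag{6.4}$$
In particular $\int\psi=2\Phi(\kappa)$.

If $\beta=0$, then $J>0$ on $(0,\infty)$. By (6.3),
$$0<\psi(t)\le \frac{J(t^2)}\pi\le\frac1\pi\int \frac{d\lambda_+}R\le1\qquad(0<|t|<1).$$

If $\beta>0$, we use (6.3) and the identity $1/S(s)=(\beta-s)/R(s)$ for $s<\beta$ to write
$$J(u)=(u-\beta)\big(J_-(u)-J_+(u)\big),\qquad J_\pm(u)=\int\frac{d\lambda_\pm(s)}{R(s)(u-s)}.$$
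Clearly $J_+>0$ on $(0,\infty)$. The measures $d\lambda_\pm/R$ have equal mass and lie on opposite sides of $0$. Hence $J_->J_+$, and so $J>0$, on $(\beta,\infty)$.

Take the branch of $(u(u-\beta)(1-u))^{-1/2}$ that is positive on $(\beta,1)$, with cuts $[0,\beta]$ and $[1,\infty)$. Cauchy's formula gives
$$\frac{\pi}{\sqrt{u(u-\beta)(1-u)}}=J_-(u)+\int_1^\infty\frac{ds}{\sqrt s\,R(s)(s-u)}.$$
On $(\beta,1)$ this yields $\varphi\le RJ_-/\pi\le u^{-1/2}$, that is, $\psi\le1$. On $(0,\beta)$ the boundary values of the left side are imaginary. Thus $\operatorname{Re}J_-(u+\mathrm i0)<0$, and $\operatorname{Re}J(u+\mathrm i0)>0$ there.

*The potential.* Since $\psi$ is bounded, $U$ is locally absolutely continuous and $U'(t)=\mathrm{p.v.}\int\psi(y)(t-y)^{-1}dy$ almost everywhere. By (6.4),
$$W'(t)=-t\operatorname{Re}(SJ)(t^2+\mathrm i0)\qquad\text{for almost every }t>0.$$
The function $S$ is positive on the real axis outside $[\beta,1]$, and its boundary values inside are imaginary. The signs of $J$ found above now give (2). ∎

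The function $\Phi$ is positive and continuous. Taking $\alpha=0$ and integrating by parts gives
$$\Phi(\kappa)=\frac\kappa\pi\int_0^1\sqrt{\frac{1-t^2}{1+\kappa^2t^2}}\,dt\qquad(0<\kappa\le\pi).$$
Hence $\Phi(\kappa)\sim\kappa/4$ as $\kappa\to0$. The choice $\alpha=1$ shows that $\Phi\le1$. As $\kappa\to\infty$, the second integral in (6.1) forces the minimizer to tend to $1$, so $\Phi(\kappa)\to1$.

### 6.2 One-dimensional heat equation

When $\rho=1$ and $G\in\mathcal G_p$, the function $rG(r)$ is an even polynomial of degree at most $2p$ that vanishes at $0$. Thus (3.1) follows from
$$\sum_{|s|>d}g(s)|q(s)|\le\delta\sum_{|s|\le d}g(s)|q(s)|\qquad\text{whenever }\deg q\le2p.\tag{6.5}$$
We also use the bounds of Amos [3] for $I_{s+1}(\sigma)/I_s(\sigma)$, in the form
$$e^{-\operatorname{arsinh}((s+1)/\sigma)}\le\frac{g(s+1)}{g(s)}\le e^{-\operatorname{arsinh}(s/\sigma)}\qquad(s\ge0).\tag{6.6}$$

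**Lemma 6.2.** *Fix $0<\eta<1$. Consider a sequence of positive parameters $\mu,d'$ with $\kappa=d'/\sigma\to\kappa_0<\infty$ and $P=d'\Phi(\kappa)\to\infty$.*

1. *If $d=(1+\eta)d'$ is an integer, then (6.5) eventually holds with some $p\sim P$ and $\delta=e^{-\gamma P}$, where $\gamma>0$ depends only on $\eta$ and $\kappa_0$.*
2. *If $d=(1-\eta)d'$ is an integer and $k\to\infty$, then $E_k(d)\ge k^{-(1+\eta+o(1))P}$.*

*Proof.* If $\kappa_0>0$, put $\Omega=d'$ and take $\alpha,\psi,U,V,W$ from Lemma 6.1 at $\kappa_0$.

If $\kappa_0=0$, put $\Omega=\kappa d'$, $\alpha=0$, $V(t)=t^2/2$ and $\psi(t)=\pi^{-1}\sqrt{1-t^2}$, and define $U$ and $W$ as before. Then $W'(t)=-\sqrt{(t^2-1)^+}$ for $t>0$, so Lemma 6.1(2) remains true.

In both cases $\Omega\le d'$ eventually, $\Omega\int\psi\sim2P$, and $\Omega\asymp P\asymp d'^2/\sigma$. By (6.6),
$$\log\frac{g(s)}{g(0)}=-\Omega V(s/d')+o(\Omega)\tag{6.7}$$
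uniformly for bounded $s/d'$.

*The nodes.* Let $M=\lfloor\Omega\int\psi\rfloor\le2\Omega$. For $1\le i\le M$, define $y_i$ by $\Omega\int_{-1}^{y_i/d'}\psi=i$, and put $x_i=\lceil y_i\rceil$. Since $\psi\le1$ and $d'\ge\Omega$,
$$|x_i-x_l|\ge\lfloor|i-l|\,d'/\Omega\rfloor\ge|i-l|\,d'/(2\Omega).$$

For an integer shift $0\le h\le d'/\Omega$, put $t_i=(x_i+h)/d'$. The measures with mass $1/\Omega$ at each $t_i$ converge weakly to $\psi(t)\,dt$, uniformly in $h$. Replacing $\log|x|$ by $\log\max(|x|,\varepsilon)$ and then letting $\varepsilon\to0$, we obtain
$$\sum_i\log|t-t_i|\le\Omega U(t)+o(\Omega)\tag{6.8}$$
uniformly on compact sets. Equality holds uniformly on compact subsets of $\{|t|>1\}$.

At $t=t_i$, the separation of the nodes shows that this truncation changes the sum over $l\ne i$ by at most $2\sum_{l\le2\varepsilon\Omega}\log(2\varepsilon\Omega/l)\le4\varepsilon\Omega$. Hence, uniformly in $i$ and $h$,
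$$\sum_{l\ne i}\log|t_i-t_l|=\Omega U(t_i)+o(\Omega).\tag{6.9}$$

*Part (1).* Let $L_i$ be the Lagrange basis for the nodes $x_i+h$, which eventually lie in $[-d,d]$. Put $\gamma_0=W(1)-W(1+\eta)>0$, and note that $W(t_i)\ge W(1)-o(1)$. For fixed $T>2$ and $d<|s|\le(T+1)d'$, formulas (6.7)–(6.9) give
$$\frac{g(s)|L_i(s)|}{g(x_i+h)}=e^{\Omega(W(s/d')-W(t_i))+o(\Omega)}\le e^{-\gamma_0\Omega+o(\Omega)}.$$

For $|s|\ge Td'$, increasing $|s|$ by one multiplies the left side by at most
$$\exp\Big(\frac M{(T-2)d'}-\operatorname{arsinh}(T\kappa)\Big),$$
by (6.6). If $T$ is a sufficiently large constant, this factor is eventually at most $e^{-\Omega/d'}$. Lagrange interpolation therefore gives, for $\deg q<M$,
$$\sum_{|s|>d}g(s)|q(s)|\le d'e^{-\gamma_0\Omega+o(\Omega)}\sum_ig(x_i+h)|q(x_i+h)|.$$

We average over the shifts $h$. There are at least $d'/\Omega$ of them, and each integer equals $x_i+h$ for at most $M$ pairs $(i,h)$. This proves (6.5) with $p=\lfloor(M-1)/2\rfloor\sim P$ and the constant $M\Omega e^{-\gamma_0\Omega+o(\Omega)}$. Part (1) follows.

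*Part (2).* Let
$$q_0(x)=\prod_{i\text{ even}}(x-x_i)(x-x_i+1).$$
This polynomial is nonnegative on $\mathbb Z$. Its zeros have the same limiting distribution as the nodes, so (6.8) and its equality case apply to them.

If $\alpha>0$, then $\Omega=d'$, and the $y_i$ in $(-\alpha d',\alpha d')$ have unit spacing. Hence $q_0$ vanishes at every integer with $|s|\le\alpha d'-2$. In all cases, $W(s/d')\le W(1)+o(1)$ at every integer where $q_0\ne0$.

Put $m=\lfloor\eta P\rfloor$ and
$$q(x)=(d^2-x^2)\,x^{2m}q_0(x),\qquad M'=\deg q=(2+2\eta+o(1))P .$$
Then $q\ge0$ at the integers of $[-d,d]$, and $q\le0$ at all other integers.

Fix $0<\xi<1/2$ so small that $\Omega(W(1)-W(1+2\xi))\le\eta^2P$ eventually. Let $\mathcal S$ consist of the integers in $[(1+\xi)d',(1+2\xi)d']$, and put $Z=g(0)\,d'^{\,M'+1}e^{\Omega W(1)}$. From (6.7), (6.8) and $(1-\eta)^{2m}\le e^{-2\eta m}$, we obtain
$$\sum gq^+\le Ze^{-2\eta^2P+o(P)},\qquad \sum_{\mathcal S}g|q|\ge Ze^{-\eta^2P+o(P)}.$$

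Apply Lemma 4.1 with $H=4d'$, for which $H^2/(k\sigma)=O(P/k)=o(P)$. By Lemma 2.3(3), $d'g(0)$ is bounded below. The right side of (4.1) is therefore at least $d'^{\,M'}e^{-O(P)}$. Since $M'\sigma=O(d'^2)$, we conclude that $E_k(d)\ge k^{-M'/2}e^{-O(P)}$. This proves (2). ∎

**Theorem 6.3.** *Let $a=c=\mu$. Along every sequence of parameters with $d^2/(\mu+d)\to\infty$ and $k+d/\mu\to\infty$,*
$$E_k(d)=\Big(k+\frac d\mu\Big)^{-(1+o(1))\,d\,\Phi(d/(2\mu))}.$$
*The upper bound is attained by corrected Bessel matrices, which here are nonnegative, symmetric and Toeplitz minus Hankel. The exponent $d\,\Phi(d/(2\mu))$ is asymptotic to $d^2/(8\mu)$ if $d/\mu\to0$, and to $d$ if $d/\mu\to\infty$.*

*Proof.* Since $\Phi(\kappa)\asymp\min(\kappa,1)$, both $d$ and $d\,\Phi(d/\sigma)$ tend to infinity. Passing to subsequences, we may assume that $d/\mu$ has a limit in $[0,\infty]$.

*The limit is finite.* Then $k\to\infty$ and $\log(k+d/\mu)\sim\log k$. Apply Lemma 6.2(1) with $d'=d/(1+\eta)$. By (3.6), the error of $\mathbf B_n$ at every step $j\ge k$ is at most
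$$2(K/k)^{p-1}+2(Ke^{-\gamma P})^{k/K}=k^{-(1+o(1))P}.$$
Lemma 6.2(2), with $d'=d/(1-\eta)$, gives the lower bound.

In both applications, $P/(d\,\Phi(d/\sigma))$ has a limit, and this limit tends to $1$ as $\eta\to0$. This follows from the continuity and positivity of $\Phi$, or from $\Phi(\kappa)\sim\kappa/4$ when $d/\mu\to0$. Letting $\eta\to0$ proves the claim.

*The limit is infinite.* Then $\Phi(d/\sigma)\to1$, and Corollary 4.2 gives the lower bound.

For the upper bound, fix $0<\theta<1$, put $p=\lfloor\theta d\rfloor$, and interpolate at the integers of $[-p,p]$. For $|s|>d$ and $|i|\le p$, the Lagrange basis and (6.6) eventually give
$$|L_i(s)|\le\frac{(2|s|)^{2p}}{(p!)^2}\le e^{4|s|},\qquad \frac{g(s)}{g(i)}\le(\mu/p)^{|s|-p}\le(\mu/p)^{(1-\theta)|s|}.$$
Summing over $s$ proves (6.5) with $\delta=(d/\mu)^{-(1-\theta-o(1))d}$.

Where $k\le d/\mu$, inequality (3.5) bounds the error by $(d/\mu)^{-(1-\theta-o(1))d}$, and we let $\theta\to0$. Where $k>d/\mu$, inequality (3.6) bounds it by $k^{-(\theta-o(1))d}$, and we let $\theta\to1$. ∎

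By monotonicity in $d$, the theorem also determines the bandwidth needed for a given tolerance.

**Corollary 6.4.** *Let $a=c=\mu$. Suppose that $k\to\infty$, and that $L=\log(1/\varepsilon)/\log k$ satisfies $L\to\infty$ and $L=o(\mu)$. Then the least $d$ with $E_k(d)\le\varepsilon$ is $(1+o(1))\sqrt{8\mu L}$.*

**Example 6.5.** Consider $u_t=u_{xx}$ on $(0,1)$ with $\Delta t=\Delta x=h=1/(n+1)$, so that $\mu=1/h$. Fix $r>0$. By Theorem 5.2, for small $h$ a bandwidth $O_r(h^{-1/2})$ suffices to reproduce the semi-discrete solution within $h^r\|\mathbf U_0\|_\infty$. This holds for every initial vector $\mathbf U_0$ and at all time levels $t\ge1$.

The truncated scheme does not converge at this bandwidth. Indeed, $\|\Psi^{[d]}(\mathbf T_n)\|_\infty\le1-\tau$ with $\tau=\mathbb P(|X|>d)$, while $\exp(\mathbf T_n/h)$ has spectral radius at least $e^{-\pi^2}$. Convergence at $t=1$ therefore requires $\tau=O(h)$. For $d\le\sigma$, Lemma 2.3(3) gives $\tau\ge e^{-16d^2/\sigma}/C$. So convergence requires $d\ge C^{-1}\sqrt{h^{-1}\log(1/h)}$ for small $h$.

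### 6.3 Two-dimensional heat equation

On a rectangle, the five-point discretization has the propagator $\exp(\mathbf T_{n_y})\otimes\exp(\mathbf T_{n_x})$, with mesh ratios $\mu_y$ and $\mu_x$. Following [13], we approximate the two factors separately. The Kronecker product of two corrected Bessel matrices is a nonnegative contraction. Since the infinity norm is multiplicative on Kronecker products, its error at step $j$ is at most the sum of the two one-dimensional errors. The upper bounds of Theorems 5.2 and 6.3 therefore carry over when their hypotheses hold in both directions.

## 7 Conclusion

Correcting the Bessel weights preserves the maximum principle and the structure of the scheme of Tatari and Hamadi. Once $\nu$ exceeds an absolute constant, it also gives an error bound that is independent of the matrix size and decreases with the number of steps. For all positive $a$ and $c$, no banded contraction improves the exponent of this uniform bound by more than a constant factor. For the heat equation, we determined the exponent asymptotically in the range of Theorem 6.3.

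We have not optimized the absolute constants, and those given by the proof of Theorem 5.2 are large. The exact constant in the exponent is not determined here when $a\ne c$, or when $k+d/\mu$ stays bounded.
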